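# Inexact Noise in Function-Space Diffusion Samplers

Claude

*Autonomous unpublished manuscript*

## Abstract

A function-space diffusion model is sampled with an approximation of its Gaussian noise. The probability-flow ODE draws this noise once and the reverse SDE draws it continually, which has been proposed as the reason the ODE performs better. We prove that, for log-concave data and a small covariance error, all the draws of the SDE together cost at most an absolute constant times the single draw of the ODE. The constant is independent of the data, the resolution and the range of noise levels. For general data, the worst-case error has order $\varepsilon^2(1+\log_+(t_*/\delta))$. Here $\varepsilon$ is the relative Hilbert–Schmidt error of the covariance, $\delta$ is the final noise level, and $t_*$ is a level at which the noised data are log-concave.

## 1 Introduction

A diffusion model (Ho et al., 2020; Song et al., 2021) corrupts data with Gaussian noise and learns the scores of the corrupted laws. Samples are then produced by a time-reversed SDE or by the probability-flow ODE (PF-ODE). When every ingredient is exact, the two samplers have the same marginals.

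For function-valued data, the noise is a Gaussian measure $\mathcal N(0,Q)$ on a Hilbert space (Pidstrigach et al., 2023), and it can be drawn only approximately. Na et al. (2025) extended the PF-ODE to this setting and found it more accurate than the SDE on several tasks. They suggested that the cause is the repeated use of approximate noise by the SDE. We determine when this repetition is harmful. We model the approximation by a wrong covariance $\tilde Q$, because covariance errors persist as the step size tends to zero. Choi and Fan (2025) study non-Gaussian noise with the correct covariance, and observe experimentally that a wrong variance degrades samples. The case of $\tilde Q$ proportional to $Q$ is also used deliberately, as constant noise scaling (see Xu et al., 2025).

Existing estimates leave the question open. Work on accumulation of score errors, such as Giapitzakis et al. (2026), concerns the drift. Changing the covariance makes the path laws singular, so Girsanov's theorem does not apply directly. The closest result is the entropy inequality of Bogachev, Röckner and Shaposhnikov (2016). Between noise levels $T$ and $\delta$ it gives a bound of order $\varepsilon^2\log(T/\delta)$, and it gives nothing better even for a point mass. Ren and Wang (2023) remove a related logarithmic divergence, with constants depending on the dimension, the horizon and the regularity of the drift. Birrell (2026) proves time-uniform sensitivity bounds for Lipschitz coefficients. In our problem the dimension is unbounded and the Lipschitz constant can blow up as $\delta\to0$.

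**Contributions.**

- We remove the logarithm for all log-concave data, with an absolute constant and in Rényi divergence (Theorem 3.1). For data in the Cameron–Martin space, the bound extends to the Hilbert space itself and down to zero noise (Corollary 3.3).
- For general data, we show that only the noise levels below the onset of log-concavity can contribute a logarithm. We prove a matching lower bound in every dimension and for every small covariance error (Theorem 3.2).

## 2 Preliminaries

### 2.1 Samplers in $\mathbf R^n$

Let $X\sim\mu$, let $X_t=X+\sqrt t\,Z$ with $Z$ an independent standard Gaussian, and write $\mu_t$ for both the law and the density of $X_t$. With $m_t(y)=\mathbb E[X\mid X_t=y]$, the score is $\nabla\log\mu_t(y)=(m_t(y)-y)/t$. The variance-preserving model differs by a deterministic rescaling of space and time.

Suppose that the available noise has covariance
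$$\Theta=I+E,\qquad \varepsilon=\|E\|_{\rm HS}.$$
Starting from $Y_T\sim\nu_T$, the two samplers run down to a level $\delta\in(0,T)$:
$$\text{(ODE)}\quad Y_t=Y_T+\frac12\int_t^T\nabla\log\mu_u(Y_u)\,du,$$
$$\text{(SDE)}\quad Y_t=Y_T+\int_t^T\nabla\log\mu_u(Y_u)\,du+\Theta^{1/2}W_{T-t}.$$
Both are well posed (Appendix A). Their output laws are denoted $\nu_\delta^{\rm ODE}$ and $\nu_\delta^{\rm SDE}$.

**Divergence.** We use the Rényi divergence $D_2(\nu\|\mu)=\log\int(d\nu/d\mu)^2d\mu$, which dominates $\mathrm{KL}(\nu\|\mu)$. It is jointly weakly lower semicontinuous, since $e^{D_2(\nu\|\mu)}=\sup_{\phi\in C_b}\{2\nu(\phi)-\mu(\phi^2)\}$.

**The cost of one draw.** The ODE flow is a bijection carrying $\mu_T$ to $\mu_\delta$. Hence
$$D_2(\nu^{\rm ODE}_\delta\|\mu_\delta)=D_2(\nu_T\|\mu_T),\tag{1}$$
and the same holds for total variation. Suppose that $\mu$ is centered with $R^2=\mathbb E|X|^2<\infty$. By Jensen's inequality, $\mu_T\ge e^{-R^2/2T}\mathcal N(0,TI)$. For $\varepsilon\le1/2$ this gives
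$$D_2(\mathcal N(0,T\Theta)\|\mu_T)\le\frac{R^2}{2T}+d(E),\qquad d(E):=-\tfrac12\log\det(I-E^2)\in[\varepsilon^2/2,\varepsilon^2].\tag{2}$$
By rescaling and lower semicontinuity, the left side tends to $d(E)$ as $T\to\infty$.

### 2.2 Function spaces

Let $Q$ be an injective trace-class covariance on a separable Hilbert space $\mathcal H$, with Cameron–Martin space $\mathcal H_Q$ and norm $\|\cdot\|_Q$. Now $Z\sim\mathcal N(0,Q)$, and the score is the logarithmic gradient $\rho^{\mu_t}_{\mathcal H_Q}(y)=(m_t(y)-y)/t$. The inexact covariance is $\tilde Q=Q^{1/2}(I+E)Q^{1/2}$, and the SDE becomes
$$Y_t=\xi+\int_t^T\rho^{\mu_u}_{\mathcal H_Q}(Y_u)\,du+\tilde W_{T-t},\tag{3}$$
where $\xi\sim\mathcal N(0,T\tilde Q)$ and $\tilde W$ is an independent $\tilde Q$-Wiener process.

**Finite resolution.** Let $\Pi_n$ project onto the first $n$ eigenvectors of $Q$. The sampler $Y^n$ at resolution $n$ uses the score of $\Pi_nX$ and the noise $\Pi_n\xi$, $\Pi_n\tilde W$. In $\mathcal H_Q$-orthonormal coordinates it is the SDE of Section 2.1, with covariance error at most $\varepsilon$. We call $\mu$ log-concave if every $\Pi_nX$ is. Degenerate log-concave laws are allowed throughout.

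## 3 Accumulation of the Noise Error

By (1) and (2), a single draw of inexact noise costs about $\varepsilon^2$. We ask:

> *How many times does the reverse SDE pay this cost?*

It pays a bounded number of times over the whole log-concave range of noise levels, and at most a bounded number of times for each halving of the noise below that range. Set
$$L=1+\log_+(t_*/\delta).$$
All constants $c,C,\varepsilon_0>0$ are absolute. The proofs are in Appendices B–D.

**Theorem 3.1.** *Let $\mu$ be a probability measure on $\mathbf R^n$ such that $\mu_{t_*}$ is log-concave for some $t_*\ge0$. If $\varepsilon\le\varepsilon_0$, then for all $0<\delta<T$ and every initial law $\nu_T$,*
$$D_2(\nu^{\rm SDE}_\delta\|\mu_\delta)\le D_2(\nu^{\rm ODE}_\delta\|\mu_\delta)+C\varepsilon^2L.$$
*Without any restriction on $\varepsilon$,*
$$\mathrm{TV}(\nu^{\rm SDE}_\delta,\mu_\delta)\le \mathrm{TV}(\nu^{\rm ODE}_\delta,\mu_\delta)+C\varepsilon\sqrt L.$$

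For log-concave data we have $L=1$. With $\nu_T=\mathcal N(0,T\Theta)$, centered data and $T\to\infty$, the Rényi error of the SDE is then at most an absolute multiple of that of the ODE. For data in a ball of radius $r$, one can take $t_*=r^2$. The factor $L$ cannot be improved.

**Theorem 3.2.** *Let $n\ge1$, $t_*\ge0$, $\delta>0$ and $\Theta$ be arbitrary, subject to $\varepsilon\le\varepsilon_0$. There is a centered law $\mu$ on $\mathbf R^n$ with finite second moment such that $\mu_{t_*}$ is log-concave and, for $\nu_T=\mathcal N(0,T\Theta)$,*
$$\liminf_{T\to\infty}\mathrm{KL}(\nu^{\rm SDE}_\delta\|\mu_\delta)\ge c\,\varepsilon^2L.$$

Because Theorem 3.1 is uniform in $n$ and $\delta$, both limits can be taken.

**Corollary 3.3.** *Let $\mu$ be a centered log-concave law on $\mathcal H$ with $R^2=\mathbb E\|X\|_Q^2<\infty$, and let $\varepsilon\le\varepsilon_0$. The samplers $Y^n$ converge in probability, locally uniformly on $(0,T]$, to a solution $Y$ of (3). The limit $Y_0=\lim_{t\downarrow0}Y_t$ exists almost surely, and*
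$$D_2(\mathrm{Law}(Y_0)\|\mu)\le\frac{R^2}{2T}+C\varepsilon^2.$$

The proof of Theorem 3.1 follows the normalized posterior covariance $\Gamma=\mathrm{Cov}(X\mid X_t)/t$, whose evolution is known from stochastic localization (Eldan, 2013; see also Klartag and Putterman, 2023). For log-concave data, $\Gamma$ is a submartingale between $0$ and $I$, so it has a finite total budget for change. We show that a noise error leaves a lasting effect only in proportion to the budget spent. Where $\Gamma$ is near $I$, this follows by integration by parts. Where $\Gamma$ is near $0$, the sampler forgets the error. We also borrow two classical devices: absorption of a small Hilbert–Schmidt perturbation (Cordes, 1956), and the Bellman-function proof of Carleson embedding (see Nazarov, Treil and Volberg, 1999).

## 4 Examples

### 4.1 Gaussian data

**Setting.** Let $\mu=\mathcal N(0,\mathrm{diag}(c_i))$ with all $c_i>0$, let $\delta=0$, and let $T\to\infty$. The SDE is linear, and its output has covariance
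$$\Theta_{ij}\int_0^\infty\frac{c_ic_j\,dt}{(c_i+t)(c_j+t)}.$$

**Discussions.** Relative to the data covariance, the entry $E_{ij}$ is multiplied by $\sqrt{c_ic_j}\,\log(c_i/c_j)/(c_i-c_j)$. This tends to zero as $c_i/c_j\to\infty$. Hence the SDE can be arbitrarily more accurate than the ODE.

### 4.2 An error that changes with the noise level

**Setting.** In the same example take $c_k=2^{-k}$. Let the error be $\varepsilon e_ke_k^{\top}$ for $t\in(c_k,2c_k]$, $k\le n$, and zero at other levels.

**Discussions.** Every variance is multiplied by $1+\varepsilon/6$, so the divergence has order $n\varepsilon^2$. Theorem 3.1 therefore relies on the *same* error being repeated. It cannot follow from an estimate that uses only the norm of the error at each time.

## 5 Conclusion and Future Work

The accumulation suggested by Na et al. (2025) does occur for data with structure at many scales, and its worst-case size is the factor $L$. For log-concave data it accounts for at most a constant factor. This class includes solutions of a fixed linear PDE with a log-concave initial condition.

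Our results assume an exact score and continuous time, and we have not optimized the constants. We do not know whether the Rényi bound persists when $E$ is small only in operator norm. Its interaction with time discretization and learned scores is also left open.

# Appendix

## A Mathematical Preliminaries

For matrices, $|A|$ is the Hilbert–Schmidt norm and $A:B=\mathrm{Tr}(AB^\top)$.

### A.1 Well-posedness and self-similar variables

The score is smooth for $t>0$. If $\mu(|x|\le r)\ge1/2$, conditional Jensen gives
$$e^{|m_t(y)-y|^2/2t}\le\Big(\int e^{-|x-y|^2/2t}\mu(dx)\Big)^{-1}\le2e^{(|y|+r)^2/2t}.$$
So the score grows at most linearly, and both samplers are well posed.

Call $\mu$ *regular* if it is compactly supported or log-concave. Then $\mu_t$ has all moments. Moreover, all spatial derivatives of the score of order at least one are bounded, locally uniformly in $t>0$, because they are given by posterior cumulants (see A.3 for the log-concave case). This justifies the differentiations and integrations by parts below.

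Put $\tau=-\log t$, $z=y/\sqrt t$ and $U=X/\sqrt t$. Let $p_\tau=e^{-\psi}$ be the density of $U+Z$. Write $\langle\cdot\rangle_\tau$ and $\|\cdot\|_\tau$ for the mean and the $L^2$ norm under $p_\tau$. Then
$$\mathbb E[U\mid z]=z-\nabla\psi,\qquad\Gamma:=\mathrm{Cov}(U\mid z)=I-\nabla^2\psi.$$
The exact and inexact SDEs have space-time generators
$$\mathcal L=\partial_\tau+\tfrac12\Delta+(\tfrac z2-\nabla\psi)\cdot\nabla,\qquad\tilde{\mathcal L}=\mathcal L+\tfrac12E:\nabla^2.$$
The exact SDE has marginals $p_\tau$, so $\frac d{d\tau}\langle g\rangle_\tau=\langle\mathcal Lg\rangle_\tau$. We denote the transition operators of the *inexact* SDE by $P_{\tau,\tau+\sigma}$.

The drift has Jacobian $\Gamma-I/2$. Since $m_t$ is a martingale along the exact SDE, $\mathcal L\,\mathbb E[U\mid z]=\frac12\mathbb E[U\mid z]$. Differentiating in $z$ gives
$$\mathcal L\Gamma=\Gamma-\Gamma^2.\tag{4}$$

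### A.2 Integration by parts

Let $\mu$ be regular. For a vector field $v$, set $\nabla^*v=-\operatorname{div}v+v\cdot\nabla\psi$. Two integrations by parts give
$$\langle(\nabla^*v)^2\rangle_\tau=\langle\mathrm{Tr}((\nabla v)^2)+v\cdot\nabla^2\psi\,v\rangle_\tau.$$
Apply this to the rows $V_k$ of a matrix field $V$. Since $\langle V:\nabla^2g\rangle_\tau=\sum_k\langle\partial_kg\,\nabla^*V_k\rangle_\tau$, we obtain
$$|\langle V:\nabla^2g\rangle_\tau|\le\|\nabla g\|_\tau\Big\langle\sum_j|\partial_jV|^2+\mathrm{Tr}\big(V(I-\Gamma)V^\top\big)\Big\rangle_\tau^{1/2}.\tag{5}$$
Here $g$ and $V$ are smooth and bounded, with bounded derivatives. Taking $V=hE$ and $g=h$, and using only $\Gamma\ge0$, gives
$$\tfrac12|\langle E:\nabla^2(h^2)\rangle_\tau|\le\varepsilon\|\nabla h\|_\tau\big(\|h\|_\tau+2\|\nabla h\|_\tau\big).\tag{6}$$

The next lemma is an $L^q$ analogue of the estimate of Bogachev, Röckner and Shaposhnikov (2016).

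**Lemma A.1.** *Let $\mu$ be arbitrary, $q>1$ and $\varepsilon\le(q-1)/4q$. Then*
$$\|P_{\tau,\tau+\sigma}\|_{L^q(p_{\tau+\sigma})\to L^q(p_\tau)}\le\exp\Big(\frac{\varepsilon^2\sigma}{4(q-1)}\Big).$$

*Proof.* First let $\mu$ be compactly supported. Let $\tilde{\mathcal L}u=0$, with terminal value equal to a positive constant plus a nonnegative function in $C_c^\infty$. Put $h=u^{q/2}$ and $\kappa=(q-1)/q$. Then $\tilde{\mathcal L}(h^2)=2\kappa|\Theta^{1/2}\nabla h|^2$, so (6) gives
$$\frac d{d\tau}\|h\|_\tau^2\ge(2\kappa-4\varepsilon)\|\nabla h\|_\tau^2-\varepsilon\|\nabla h\|_\tau\|h\|_\tau\ge-\frac{\varepsilon^2}{4\kappa}\|h\|_\tau^2.$$
Integrate in time, and extend by positivity and density.

For general $\mu$, use its normalized restrictions to large balls. Their noised densities converge in $L^1$, and their scores converge locally uniformly. The SDE solutions driven by the same noise therefore converge, and the inequality passes to the limit for bounded continuous functions. ∎

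### A.3 Log-concave posteriors

We use two classical facts.

- A law proportional to $e^{-|u-z|^2/2}$ times a log-concave measure satisfies $\mathrm{Var}(g)\le\mathbb E|\nabla g|^2$ (Brascamp and Lieb, 1976).
- A log-concave vector $V$ satisfies $\mathbb E|V|^4\le C(\mathbb E|V|^2)^2$ (Borell, 1974).

For log-concave $\mu$, both apply to the law of $U$ given $z$. In particular, $0\le\Gamma\le I$.

**Lemma A.2.** *Let $\mu$ be log-concave, let $F$ be a constant symmetric matrix, and let $\Phi=\mathrm{Tr}(F\Gamma F)$. Then*
$$|\nabla\mathrm{Tr}(F\Gamma)|\le2\Phi^{1/2},\qquad|\nabla\Phi|\le C\Phi,\qquad\tilde{\mathcal L}\Phi\le(1+C\varepsilon)\Phi.$$

*Proof.* All moments in this proof are conditional on $z$. Let $\bar U=U-\mathbb EU$, so that $\Phi=\mathbb E|F\bar U|^2$. For a unit vector $e$,
$$\partial_e\mathrm{Tr}(F\Gamma)=\mathrm{Cov}(\bar U\cdot F\bar U,\,e\cdot\bar U),\qquad\partial_e\Phi=\mathrm{Cov}(|F\bar U|^2,\,e\cdot\bar U).$$
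The two facts give $\mathrm{Var}(\bar U\cdot F\bar U)\le4\Phi$ and $\mathrm{Var}(|F\bar U|^2)\le C\Phi^2$. This proves the first two bounds.

The formula for fourth cumulants gives
$$E:\nabla^2\Phi=\mathrm{Cov}(|F\bar U|^2,\,\bar U\cdot E\bar U)-2\,\mathrm{Tr}(F\Gamma E\Gamma F).$$
Since $\mathrm{Var}(\bar U\cdot E\bar U)\le4\varepsilon^2$, this is at most $C\varepsilon\Phi$. Finally, $\mathcal L\Phi\le\Phi$ by (4). ∎

## B Proof of Theorem 3.1

Let $S_{T,\delta}\phi(y)=\mathbb E[\phi(Y_\delta)\mid Y_T=y]$ for the inexact SDE. We prove the theorem in the following form.

**Theorem (Operator form of Theorem 3.1).** *If $\mu_{t_*}$ is log-concave and $\varepsilon\le\varepsilon_0$, then $\|S_{T,\delta}\|_{L^2(\mu_\delta)\to L^2(\mu_T)}\le e^{C\varepsilon^2L}$.*

This implies Theorem 3.1. Indeed, Cauchy–Schwarz gives
$$\nu_\delta^{\rm SDE}(\phi)=\nu_T(S_{T,\delta}\phi)\le e^{D_2(\nu_T\|\mu_T)/2+C\varepsilon^2L}\|\phi\|_{L^2(\mu_\delta)},$$
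which, together with (1), is the Rényi bound. Applying it with $\nu_T=\mu_T$ and using Pinsker's inequality gives $\mathrm{TV}(\mu_TS_{T,\delta},\mu_\delta)\le C\varepsilon\sqrt L$. Markov kernels contract total variation, so the second bound follows. For $\varepsilon>\varepsilon_0$ it is trivial once $C\ge1/\varepsilon_0$.

*Proof.* It suffices to prove the following.

**Claim.** *If $\mu$ is log-concave and $0<t_1<T$, then $\|S_{T,t_1}\|^2_{L^2(\mu_{t_1})\to L^2(\mu_T)}\le1+C\varepsilon^2$.*

To see this, let $t_2=\max(t_*,\delta)$. Above level $t_2$, our sampler is a time shift of the sampler for the log-concave data $\mu_{t_2}$. The Claim therefore covers the levels above $2t_2$. Lemma A.1, with $q=2$ and $\sigma\le\log(2t_2/\delta)\le L$, covers the rest.

**Step 1: Setup.** To prove the Claim, replace $\mu$ by $\mu_{t_1}$ and shift time by $t_1$. The sampler now runs down to $t=0$, and the spatial derivatives of its drift are bounded on all of $[0,T]$.

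Fix $\phi\in C_c^\infty$ with $\|\phi\|_{L^2(\mu)}=1$. Let $f(\tau,z)=S_{t,0}\phi(\sqrt t\,z)$ for $\tau\ge\tau_0=-\log T$. Then $f$ is bounded, $\tilde{\mathcal L}f=0$, and $\nabla^kf=O(e^{-k\tau/2})$ uniformly in $z$. Also $\|f\|_\tau\to1$ as $\tau\to\infty$. We must show that $\|f\|_{\tau_0}^2\le1+C\varepsilon^2$. Write
$$\iint g=\int_{\tau_0}^\infty\langle g\rangle_\tau\,d\tau,\qquad[\![g]\!]^2=\iint|g|^2,\qquad N=[\![\nabla f]\!]<\infty.$$

We need a pointwise bound on the Hessian, whose proof is postponed to the end of this appendix.

**Lemma B.1.** *There is a function $g\ge0$ with $[\![g]\!]\le CN$ such that, at every $(\tau,z)$ and for every symmetric matrix $F$,*
$$|F:\nabla^2f|\le\mathrm{Tr}(F\Gamma F)^{1/2}\,g.$$

**Step 2: The budget.** Let $\beta=\mathrm{Tr}(E(\Gamma+\Gamma^2)E)$ and $a=\mathcal L\beta$. By (4),
$$\mathcal L(\Gamma^2)=2\Gamma(\Gamma-\Gamma^2)+\sum_j(\partial_j\Gamma)^2.$$
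Since $0\le\Gamma\le I$, it follows that
$$0\le\beta\le2\varepsilon^2,\qquad a\ge\mathrm{Tr}\big(E(\Gamma-\Gamma^2)E\big)+\sum_j|E\,\partial_j\Gamma|^2,\qquad|\nabla\beta|\le3\varepsilon\sqrt a.\tag{7}$$
In particular $\iint a\le2\varepsilon^2$, regardless of the length of the time interval.

**Step 3: Charging the error to the budget.** We show that, for every smooth bounded $h$ with bounded derivatives,
$$\Big|\iint h\,E:\nabla^2f\Big|\le CN\big(\varepsilon[\![\nabla h]\!]+[\![h\sqrt a]\!]\big).\tag{8}$$
Put $F=(I-\Gamma)E(I-\Gamma)$ and $V=h(2I-\Gamma)E\Gamma$. The symmetric part of $V$ is $h(E-F)$, so
$$h\,E:\nabla^2f=h\,F:\nabla^2f+V:\nabla^2f.$$

For the first term, $\mathrm{Tr}(F\Gamma F)\le\mathrm{Tr}(E\Gamma(I-\Gamma)^2E)\le a$. By Lemma B.1, its integral is at most $CN[\![h\sqrt a]\!]$ in absolute value.

For the second term,
$$|\partial_jV|\le2\varepsilon|\partial_jh|+3|h|\,|E\,\partial_j\Gamma|,$$
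$$\mathrm{Tr}\big(V(I-\Gamma)V^\top\big)\le4h^2\,\mathrm{Tr}\big(E\Gamma^2(I-\Gamma)E\big)\le4h^2a.$$
Now (5), (7) and Cauchy–Schwarz in $\tau$ give (8).

**Step 4: Closing the estimate.** Let $K=[\![f\sqrt a]\!]$, which is finite by Step 2. We have
$$\mathcal L(f^2)=|\nabla f|^2-f\,E:\nabla^2f,\tag{9}$$
$$\mathcal L(\beta f^2)=af^2+\beta|\nabla f|^2-\beta f\,E:\nabla^2f+2f\,\nabla f\cdot\nabla\beta.$$
The integral of $\mathcal L(\beta f^2)$ is at most $2\varepsilon^2$. Hence (7) gives
$$K^2\le2\varepsilon^2+\Big|\iint\beta f\,E:\nabla^2f\Big|+6\varepsilon KN.$$
Apply (8) to $h=\beta f$, for which $[\![\nabla h]\!]\le2\varepsilon^2N+3\varepsilon K$ and $[\![h\sqrt a]\!]\le2\varepsilon^2K$. This gives $K^2\le2\varepsilon^2+C\varepsilon^2N^2+C\varepsilon KN$, and therefore
$$K\le C\varepsilon(1+N).$$
Finally, integrate (9) and apply (8) to $h=f$:
$$\|f\|_{\tau_0}^2+N^2\le1+CN(\varepsilon N+K)\le1+C_1\varepsilon N+C_1\varepsilon N^2.$$
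If $C_1\varepsilon_0\le1/2$, then $\|f\|_{\tau_0}^2\le1+C_1\varepsilon N-N^2/2\le1+C_1^2\varepsilon^2/2$. This proves the Claim and the theorem. ∎

*Proof of Lemma B.1.* Differentiating $\tilde{\mathcal L}f=0$, and using the symmetry of the tensor $\nabla\Gamma$, gives
$$\tilde{\mathcal L}\nabla f=(\tfrac12I-\Gamma)\nabla f,\qquad\tilde{\mathcal L}\nabla^2f=\nabla^2f-\Gamma\nabla^2f-\nabla^2f\,\Gamma-\sum_k\partial_kf\,\partial_k\Gamma.\tag{10}$$

*An integrated bound.* The first identity implies $\tilde{\mathcal L}|\nabla f|^2\ge(1-\varepsilon)|\nabla^2f|^2-|\nabla f|^2$. Also $\iint\mathcal L|\nabla f|^2=-\|\nabla f\|^2_{\tau_0}\le0$. Set $M=[\![\nabla^2f]\!]<\infty$. Applying (6) to each $h=\partial_kf$ yields
$$(1-3\varepsilon)M^2\le N^2+\varepsilon MN.$$
Thus $M\le2N$ when $\varepsilon\le1/8$. The function $G=|\nabla^2f|+|\nabla f|$ therefore satisfies $[\![G]\!]\le3N$.

*A representation.* Fix a constant symmetric $F\ne0$, and let $\Phi=\mathrm{Tr}(F\Gamma F)$. This is positive because the data now have a density. We have $|\Gamma F|\le\Phi^{1/2}$, so (10) and Lemma A.2 give
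$$|(\tilde{\mathcal L}-1)(F:\nabla^2f)|\le2\Phi^{1/2}G.$$
Since $\nabla^2f$ is bounded, Itô's formula yields
$$|F:\nabla^2f|(\tau,\cdot)\le2\int_0^\infty e^{-\sigma}P_{\tau,\tau+\sigma}(\Phi^{1/2}G)\,d\sigma.\tag{11}$$

*Separating the two factors.* For $s>1$, Lemma A.2 gives
$$\tilde{\mathcal L}\Phi^s\le s\big(1+C\varepsilon+C(s-1)\big)\Phi^s.$$
Fix an absolute $s>1$, and decrease $\varepsilon_0$, so that the bracket is at most $4/3$. Then $P_{\tau,\tau+\sigma}\Phi^s\le e^{4s\sigma/3}\Phi^s$. Let $r=2s/(2s-1)<2$. Hölder's inequality in (11) gives $|F:\nabla^2f|\le\Phi^{1/2}g$, where
$$g(\tau,\cdot)=2\int_0^\infty e^{-\sigma/3}\big(P_{\tau,\tau+\sigma}G^r\big)^{1/r}d\sigma.$$
This function does not depend on $F$.

Apply Lemma A.1 with the absolute exponent $q=2/r>1$. For small enough $\varepsilon_0$,
$$\big\|(P_{\tau,\tau+\sigma}G^r)^{1/r}\big\|_\tau\le e^{\sigma/6}\|G\|_{\tau+\sigma}.$$
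Minkowski's inequality now gives $[\![g]\!]\le12[\![G]\!]\le36N$. ∎

## C Proof of Theorem 3.2

The data will be a Riesz product with a Gaussian envelope. Riesz products play a similar role in the perturbation theory of elliptic measure (Fefferman, Kenig and Pipher, 1991).

For an integer $b\ge3$, consider the periodic measure on $\mathbf R$ given by the weak limit
$$\omega=\prod_{k\ge1}\big(1+\tfrac12\cos b^kx\big)\,dx.$$
Let $\gamma_t$ be the density of $\mathcal N(0,t)$, and set
$$w_t=\omega*\gamma_t,\qquad g_k(x)=\big(1+\tfrac12\cos b^kx\big)^{-1},\qquad f_{k,t}=\frac{(g_k\omega)*\gamma_t}{w_t}.$$
Consider the scalar equation
$$y_t=y_{t_0}+\int_t^{t_0}(\log w_v)'(y_v)\,dv+\sqrt\vartheta\,W_{t_0-t}.\tag{12}$$
Since $f_{k,t}$ is a quotient of solutions of the heat equation,
$$\big(-\partial_t+\tfrac12\partial_y^2+(\log w_t)'\partial_y\big)f_{k,t}=0.$$
Thus, as $t$ decreases, $f_{k,t}(y_t)$ has drift $\frac12(\vartheta-1)f_{k,t}''(y_t)$. The following lemma is proved after the theorem.

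**Lemma C.1.**

*(i) With constants independent of $b$, we have $t|(\log w_t)''|\le C$ and*
$$\sqrt t\,|f_{k,t}'|+t|f_{k,t}''|\le C\min(u,1/u)^{1/2},\qquad u=b^{2k}t.$$

*(ii) There are absolute constants $b$, $A>1$ and $\eta,c>0$ with the following property. If $|\vartheta-1|\le\eta$ and $b^{-2k}[1/A,A]\subset[t_1,t_0]$, then for any initial law in (12),*
$$\mathbb E\int_{t_1}^{t_0}f_{k,t}''(y_t)\,dt\ge c.$$

*Proof of Theorem 3.2.* Diagonalize $E$, with eigenvalues $\lambda_i$, and assume $\varepsilon_0\le\min(\eta,1/2)$.

If $\mu$ is the point mass at zero, then $\nu_\delta^{\rm SDE}=\mathcal N(0,\delta\Theta)$. Its divergence from $\mu_\delta$ is $\frac12\sum_i(\lambda_i-\log(1+\lambda_i))\ge\varepsilon^2/6$. We may therefore assume that $L$ exceeds any fixed absolute constant.

Let $\mu$ be the product of $n$ copies of the even probability measure proportional to $e^{-x^2/2}\omega(dx)$. In each coordinate, the posterior at $(t,y)$ equals the posterior for $\omega$ at
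$$t'=\frac t{1+t},\qquad y'=\frac y{1+t}.$$
Its variance is $t'+t'^2(\log w_{t'})''\le C_*$, by (i). Hence $\mu_{C_*}$ is log-concave. After dilating the data and the noise levels, we may assume $t_*=C_*$.

In the variables $\theta=y/t$ and $\ell=1/t$, the SDE reads $d\theta=m\,d\ell+\Theta^{1/2}dW_\ell$, where $m$ is the posterior mean. The substitution above fixes $\theta$ and shifts $\ell$ by one. Consequently the coordinates of $y'$ solve (12) in the time $t'$, with $\vartheta=1+\lambda_i$ and independent Brownian motions. As $T\to\infty$, the starting point $(t',y')$ tends to $(1,0)$ in probability. The same is true for the exact SDE started from $\mu_T$.

Let $\delta'=\delta/(1+\delta)$, and let $J$ be the set of $k\ge1$ with $b^{-2k}[1/A,A]\subset[\delta',1/2]$. Then $|J|\ge cL$. Define the bounded statistic
$$H_t(y)=\sum_i\lambda_i\sum_{k\in J}\big(f_{k,t}(y_i)-f_{k,1}(0)\big).$$
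For the inexact SDE, (ii) gives
$$\mathbb EH_{\delta'}\ge c\sum_i\lambda_i^2\,|J|-o(1)=c\varepsilon^2|J|-o(1).$$

For the exact SDE, $H$ is a martingale. By (i), $\sum_k\sqrt t\,\|f_{k,t}'\|_\infty\le C$, and each summand has integral at most $C$ against $dt/t$. The quadratic variation of $H$ is therefore at most $C\varepsilon^2|J|$. For fixed $\alpha>0$, it follows that
$$\log\mathbb E_{\rm exact}\,e^{\alpha H_{\delta'}}\le C\alpha^2\varepsilon^2|J|+o(1).$$
The variational formula for relative entropy now gives
$$\mathrm{KL}(\nu_\delta^{\rm SDE}\|\mu_\delta)\ge(c\alpha-C\alpha^2)\varepsilon^2|J|-o(1).$$
Choosing $\alpha=c/2C$ completes the proof. ∎

*Proof of Lemma C.1.* Write $\omega=\omega_{<k}\,\omega_{\ge k}$, splitting the product before its $k$-th factor. We use two facts:

- (a) The function $\omega_{<k}$ satisfies $|(\log\omega_{<k})'|\le2b^{k-1}$.
- (b) The measure $\omega_{\ge k}$ has period $2\pi b^{-k}$, and the mass of one period equals its length.

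(i) Given $r>0$, take the least $k\ge1$ with $2\pi b^{-k}\le r$. By (a) and (b), the intervals of radii $r$ and $2r$ about $y$ both have $\omega$-mass comparable to $r\,\omega_{<k}(y)$. So $\omega$ is doubling with an absolute constant. Summing over dyadic annuli gives, for an absolute $M$,
$$t^{-1/2}\int\big(1+|x-y|/\sqrt t\big)^{-M}\omega(dx)\le Cw_t(y).\tag{13}$$
In particular $|w_t^{(j)}|\le Ct^{-j/2}w_t$ for $j\le2$, which proves the first bound.

For the second, fix $y$. By the quotient rule, it suffices to find a constant $\kappa$ such that
$$\big|((g_k-\kappa)\omega)*\gamma_t^{(j)}(y)\big|\le C\min(u,1/u)^{1/2}\,t^{-j/2}w_t(y),\qquad j=0,1,2.$$
If $u\le1$, take $\kappa=g_k(y)$, and use (13) with $|g_k(x)-\kappa|\le Cb^k|x-y|$.

If $u\ge1$, take $\kappa=1$. The measure
$$(g_k-1)\omega=-\tfrac12\cos(b^kx)\prod_{l\ne k}\big(1+\tfrac12\cos b^lx\big)\,dx$$
has all its frequencies of modulus at least $b^k/2$. Fix a Schwartz function $\chi$ of integral one whose Fourier transform is supported in $(-\frac12,\frac12)$, and let $\chi_k=b^k\chi(b^k\,\cdot)$. We may then replace $\gamma_t^{(j)}$ by $\gamma_t^{(j)}-\chi_k*\gamma_t^{(j)}$. By the mean value theorem, this kernel is bounded by
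$$Cu^{-1/2}\,t^{-(j+1)/2}\big(1+|x|/\sqrt t\big)^{-M}.$$
Since $|g_k-1|\le1$, (13) gives the required bound.

(ii) By (i), the times with $u\notin[1/A,A]$ contribute at most $CA^{-1/2}$ in absolute value, uniformly in $b$. It remains to treat $u\in[1/A,A]$.

Let $r_u(x)=1+\frac12e^{-u/2}\cos x$. In the variable $b^kx$, the function $\log\omega_{<k}$ is $2/b$-Lipschitz, and $\omega_{\ge k+1}$ has period $2\pi/b$ and mean density one. After division by $\omega_{<k}(y)$, the convolutions defining $w_t$, $f_{k,t}$ and their derivatives are therefore Riemann sums with Gaussian domination. For fixed $A$, as $b\to\infty$,
$$b^{-k}(\log w_t)'(y)-(\log r_u)'(b^ky)\to0,\qquad b^{-2k}f_{k,t}''(y)-(1/r_u)''(b^ky)\to0,$$
uniformly in $k$, $y$ and $u\in[1/A,A]$.

Let $\zeta_u$, $u\le A$, solve (12) with $w$ replaced by $r$ and with $\vartheta=1$. Start it at $u=A$ from $b^ky_t$, and drive it by the same rescaled Brownian motion. By Gronwall's inequality, the expected contribution of $u\in[1/A,A]$ differs from
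$$I_A=\mathbb E\int_{1/A}^A(1/r_u)''(\zeta_u)\,du$$
by a quantity that tends to zero as $b\to\infty$ and $\vartheta\to1$. This convergence is uniform in $k$ and in the initial law.

The process $\zeta$ is a Doob transform of Brownian motion. Given $\zeta_A$, its density modulo $2\pi$ is $r_u(x)/r_A(\zeta_A)$ times the periodic heat kernel at time $A-u$. As $A\to\infty$, this tends uniformly to $r_u/2\pi$. Since $|(1/r_u)''|\le Ce^{-u/2}$, dominated convergence and an integration by parts give
$$I_A\to I_\infty=\frac1{2\pi}\int_0^\infty\!\!\int_0^{2\pi}\Big(\frac{r_u'}{r_u}\Big)^2dx\,du>0,$$
uniformly in the initial law. Choose $A$ large, and then $b$ large and $\eta$ small. The assertion holds with $c=I_\infty/2$. ∎

## D Proof of Corollary 3.3

*Proof.* Let $D=R^2/2T+C\varepsilon^2$. By Theorem 3.1 and (2), every $g\ge0$ depending only on $\Pi_ny$ satisfies
$$\mathbb Eg(Y_t^n)\le e^{D/2}\|g\|_{L^2(\mu_t)},\qquad0<t\le T.\tag{14}$$
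Let $m_t^n(y)=\mathbb E[\Pi_nX\mid\Pi_nX_t=\Pi_ny]$. By martingale convergence, $m_t^n\to m_t$ in $L^2(\mu_t;\mathcal H_Q)$, and all these functions have norm at most $R$. Each $m_t^n$ is $1$-Lipschitz for $\|\cdot\|_Q$, because its Jacobian is $\Gamma$ and $0\le\Gamma\le I$.

Let $O$ solve the linear equation obtained from (3) by setting $m=0$. Variation of constants gives
$$Y_t^n=\Pi_nO_t+tv_t^n,\qquad v_t^n=\int_t^Tm_u^n(Y_u^n)\frac{du}{u^2}.$$
For $k>n$,
$$\|m_u^k(Y_u^k)-m_u^n(Y_u^n)\|_Q\le\|(m_u^k-m_u^n)(Y_u^k)\|_Q+u\|v_u^k-v_u^n\|_Q.$$
Gronwall's inequality and (14) then give
$$\mathbb E\sup_{[\delta,T]}\|v^k-v^n\|_Q\le\frac T\delta e^{D/2}\int_\delta^T\|m_u^k-m_u^n\|_{L^2(\mu_u;\mathcal H_Q)}\frac{du}{u^2}\longrightarrow0.$$
Thus $v^n$ converges to some $v$, and $Y^n\to Y:=O+tv$ as claimed.

Lower semicontinuity gives $D_2(\mathrm{Law}(Y_t)\|\mu_t)\le D$. So (14) holds for $Y_t$ and all measurable $g\ge0$. Hence
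$$\mathbb E\|m_u^n(Y_u^n)-m_u(Y_u)\|_Q\le u\,\mathbb E\|v_u^n-v_u\|_Q+e^{D/2}\|m_u^n-m_u\|_{L^2(\mu_u;\mathcal H_Q)}\to0,$$
and $Y$ solves (3) by dominated convergence in $u$.

Finally, $\rho^{\mu_t}_{\mathcal H_Q}(X_t)=-t^{-1/2}\,\mathbb E[Z\mid X_t]$, so
$$\mathbb E\|\rho^{\mu_t}_{\mathcal H_Q}(Y_t)\|_{\mathcal H}\le e^{D/2}\sqrt{\mathrm{Tr}\,Q/t}.$$
This is integrable at $t=0$, so $Y_0$ exists almost surely. One more application of lower semicontinuity gives $D_2(\mathrm{Law}(Y_0)\|\mu)\le D$. ∎
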